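\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\qed\par\medskip}

\newcommand{\nxt}{{\circ}}
\newcommand{\prv}{{\bullet}}
\newcommand{\wnxt}{\widehat{\circ}}
\newcommand{\wprv}{\widehat{\bullet}}
\newcommand{\aF}{\square}
\newcommand{\aP}{\blacksquare}
\newcommand{\eF}{\lozenge}
\newcommand{\eP}{\blacklozenge}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\release}{\mathbin{\mathsf{R}}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\trigger}{\mathbin{\mathsf{T}}}
\newcommand{\ini}{\mathsf{I}}
\newcommand{\fin}{\mathsf{F}}
\newcommand{\bH}{\mathbf{H}}
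\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\mk}{\mathsf{x}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\ce}{\mathsf{e}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\viol}{\mathit{viol}}
\newcommand{\EXPSPACE}{\textup{\textsc{ExpSpace}}}

\title{Resonance and Decidability in Metric Temporal\\ Answer Set Programming over Dense Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric Equilibrium Logic extends Answer Set Programming with operators that look less than $n$ time units into the future or the past.
We study it over sequences of states with rational or real time stamps, for programs whose positive recursion runs from past to future.
Decidability depends on an arithmetic coincidence among the numerals of a rule head, which we call resonance.
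If no head is resonant, the stable models are accepted by a timed automaton, and their existence is \EXPSPACE-complete, on finite and infinite traces and with numerals in binary.
This yields a dichotomy.
Fix one list of numerals for the eventually operators of a head and another for its always operators.
Existence of stable models is then undecidable exactly when two nonempty sublists, one from each, have the same sum.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A description of a dynamic system usually needs defaults, to say what does not change, and deadlines, to say when a change is due.
Cabalar et al.~\cite{cdss20} combined the two in \emph{Metric Equilibrium Logic} (MEL), which adds bounded temporal operators to the logical basis of Answer Set Programming (ASP~\cite{pearce97}).
Their running example is a traffic light governed by the rule
\begin{equation}\label{eq:push}
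\aF(\mathit{push}\to\eF_3\aF_4\,\mathit{green}).
\end{equation}
In their semantics each transition takes one time unit, and they leave integer and rational time to future work.
Time stamps in $\mathbb{N}$ have since received a semantics and implementations~\cite{becker24,becker26,dieguez26}.
For rational time, the closest result is negative: DatalogMTL under stable models is undecidable, even for propositional programs that only propagate forward~\cite{walega23}.

In monotonic logics, the usual remedy is to forbid punctual constraints such as ``after exactly one time unit''~\cite{afh96}.
The bounded operators of MEL are not punctual, so one might expect dense time to be harmless.
However, minimization can create punctuality.
The rule $\aF(p\to\eF_n\aF_n q)$ may support $q$ at just one state, namely the last one less than $n$ time units after $p$.

In this paper, we determine when this effect destroys decidability.
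We call a program \emph{directed} if its positive recursion runs from past to future, as in the rules of \textit{telingo}~\cite{telingo19}.
A rule head is \emph{resonant} if certain signed sums of its numerals coincide.
Our results concern the point-based semantics with windows $[0,n)$.
\begin{enumerate}
\item The stable models of a directed program without resonant heads are accepted by a timed automaton, and their existence is \EXPSPACE-complete (Theorems~\ref{thm:automata} and~\ref{thm:complexity}).
This is also the complexity of untimed Temporal Equilibrium Logic (TEL~\cite{bozpea15}).
Negation, disjunction and nesting are unrestricted, as is the number of states per time unit.
Recursion in any direction is allowed where it involves no bounded operator.
\item If we fix the numerals that a head of a directed program may use in its eventually and in its always operators, the problem is either \EXPSPACE-complete or undecidable.
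A subset-sum condition tells which (Theorem~\ref{thm:dichotomy}).
\item Together with choices, constraints and simple defaults, rules $\aF(p\to\eF_m\aF_n q)$ form a decidable class over infinite traces iff $m\neq n$ (Theorem~\ref{thm:traffic}).
\end{enumerate}
All proofs are given in the appendix.

\section{Metric Equilibrium Logic over Dense Time}\label{sec:mel}

\emph{Formulas} over a finite alphabet $\mathcal{A}$ are given by
\[
\varphi ::= a \mid \bot \mid \varphi_1\bowtie\varphi_2
\mid \prv\varphi \mid \varphi_1\since\varphi_2 \mid \varphi_1\trigger\varphi_2 \mid \eP_n\varphi \mid \aP_n\varphi
\mid \nxt\varphi \mid \varphi_1\until\varphi_2 \mid \varphi_1\release\varphi_2 \mid \eF_n\varphi \mid \aF_n\varphi
\]
where $a\in\mathcal{A}$, ${\bowtie}\in\{\to,\wedge,\vee\}$, and $n\geq1$ is an integer written in binary.
The \emph{bounded} operators are the \emph{eventually} operators $\eF_n,\eP_n$ and the \emph{always} operators $\aF_n,\aP_n$.
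A formula without them is \emph{untimed}.
We abbreviate $\neg\varphi=\varphi\to\bot$, $\top=\neg\bot$, $\fin=\neg\nxt\top$, $\wnxt\varphi=\nxt\varphi\vee\fin$, $\eF\varphi=\top\until\varphi$ and $\aF\varphi=\bot\release\varphi$.
The past counterparts of the last four are $\ini$, $\wprv$, $\eP$ and $\aP$.
The binary operators of~\cite{cdss20} are recovered by
\[
\varphi\until_n\psi=(\varphi\until\psi)\wedge\eF_n\psi
\qquad\qquad
\varphi\release_n\psi=(\varphi\release\psi)\vee\aF_n\psi
\]
and likewise for the past.
When measuring size, we count equal subformulas once.

A \emph{timing} of length $\lambda$, with $1\leq\lambda\leq\omega$, is a strictly increasing function $\tau$ on the \emph{positions} $[0..\lambda)$ that has $\tau(0)=0$ and is unbounded if $\lambda=\omega$.
Its values may be taken to be rational or real, and all results hold for either choice.
We write $\hi_n(k)$ for the last position with time below $\tau(k)+n$, and $\lo_n(k)$ for the first position with time above $\tau(k)-n$.
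A \emph{timed HT-trace} $\tuple{\bH,\bT,\tau}$ consists of a timing and sets $H_k\subseteq T_k\subseteq\mathcal{A}$ for all positions $k$.
Traces are ordered by pointwise inclusion.

\begin{definition}[Satisfaction]
Let $\bM=\tuple{\bH,\bT,\tau}$. The connectives $\bot,\wedge,\vee$ have their usual meaning, and
\begin{enumerate}
\item $\bM,k\models a$ iff $a\in H_k$;
\item $\bM,k\models\varphi\to\psi$ iff $\bM',k\models\varphi$ implies $\bM',k\models\psi$ for both $\bM'=\bM$ and $\bM'=\tuple{\bT,\bT,\tau}$;
\item $\bM,k\models\nxt\varphi$ iff $k+1<\lambda$ and $\bM,k+1\models\varphi$;
\item $\bM,k\models\varphi\until\psi$ iff for some $j\in[k..\lambda)$, $\bM,j\models\psi$ and $\bM,i\models\varphi$ for all $i\in[k..j)$;
\item $\bM,k\models\varphi\release\psi$ iff for all $j\in[k..\lambda)$, $\bM,j\models\psi$ or $\bM,i\models\varphi$ for some $i\in[k..j)$;
\item $\bM,k\models\eF_n\varphi$ iff $\bM,j\models\varphi$ for some $j\in[k..\hi_n(k)]$;
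\item $\bM,k\models\aF_n\varphi$ iff $\bM,j\models\varphi$ for all $j\in[k..\hi_n(k)]$.
\end{enumerate}
The past operators are the mirror images, with $\eP_n$ and $\aP_n$ ranging over $[\lo_n(k)..k]$.
\end{definition}

A \emph{model} of a theory satisfies all its formulas at position~$0$.
A \emph{timed trace} $(\bT,\tau)$ is a \emph{stable model} if $\tuple{\bT,\bT,\tau}$ is a model and no $\tuple{\bH,\bT,\tau}$ with $\bH<\bT$ is one.
For $\tau(k)=k$ this is the semantics of~\cite{cdss20}, and for integer timings it is that of~\cite{becker24}.
Satisfaction in $\tuple{\bT,\bT,\tau}$ is classical, and we then say that a formula is \emph{true}.
As usual, satisfaction in $\tuple{\bH,\bT,\tau}$ implies truth, so $\neg\varphi$ is satisfied iff $\varphi$ is false.

\paragraph{Programs.}
A \emph{rule} has the form $\aF(B\to E)$, where each implication in the \emph{body} $B$ or the \emph{head} $E$ is a negation or lies within one.
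A \emph{program} is a finite set of rules.
Examples are the \emph{choice} $\aF(\top\to a\vee\neg a)$ and, for any formula $\chi$, the \emph{constraint} $\aF(\ini\wedge\neg\chi\to\bot)$.
The latter keeps just those stable models in which $\chi$ is true at~$0$.

An occurrence of an atom is \emph{active} if it lies within no negation.
The \emph{dependency graph} on $\mathcal{A}$ has an edge from $a$ to $b$ if some rule has $a$ active in its head and $b$ active in its body.
By a \emph{component} we mean a strongly connected component $L$ of this graph.
A \emph{rule for} $L$ is one with an active atom of $L$ in its head.

\begin{definition}[Directed and untimed components]
A component $L$ is \emph{directed} if, in each rule with active atoms of $L$ on both sides, those in the body lie under no future operator and those in the head lie under no past operator.
It is \emph{untimed} if, in the rules for $L$, no active atom of $L$ lies under a bounded operator.
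A program is \emph{directed} if all its components are.
\end{definition}

Here, the leading $\aF$ of a rule is disregarded.
Any program with past bodies and future heads is directed.

\begin{definition}[Resonance]\label{def:resonance}
The operators $\eF_n,\aP_n$ are \emph{rising}, and $\aF_n,\eP_n$ are \emph{falling}.
The \emph{weight} of $\eF_n$ and $\aF_n$ is $n$, and that of $\eP_n$ and $\aP_n$ is $-n$.

A \emph{chain} of a head $E$ for a component $L$ is a nonempty sequence of occurrences of bounded operators in $E$, all rising or all falling, such that each lies in the scope of the previous one and the last has an active atom of $L$ in its scope.
Its weight is the sum of the weights of its members.
The head is \emph{resonant} for $L$ if some chain has weight~$0$, or if a rising and a falling chain have the same weight.
\end{definition}

\begin{definition}[Admissible program]
A program is \emph{admissible} if each of its components is untimed, or else is directed and has no head that is resonant for it.
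\end{definition}

For illustration, take the traffic light program of~\cite{cdss20}, which consists of \eqref{eq:push}, $\aF(\neg\mathit{green}\to\mathit{red})$ and $\aF(\mathit{red}\wedge\mathit{green}\to\bot)$.
It has one rising chain of weight~$3$ and one falling chain of weight~$4$, so it is admissible.

To see why the weights matter, let $q$ hold everywhere except at a non-final position $x$.
Then $\eF_m\aF_n q$ fails at those $k\leq x$ for which
\[
\tau(x)-n<\tau(k)\leq\tau(x+1)-m .
\]
If $m<n$, this is a period of length above $n-m$.
If $m>n$, it is empty unless $x$ is followed by a pause longer than $m-n$.
If $m=n$, it is an exact copy of the gap after $x$, however small that gap may be.

Every resonance equates a nonempty sum of numerals of eventually operators with a nonempty sum of numerals of always operators.
Hence a directed program is admissible if no head mixes the two.
Moreover, any directed program becomes admissible after an arbitrarily small change of its deadlines.
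It suffices to multiply all numerals by an integer that exceeds the number of bounded operators, which only changes the time unit, and then to add~$1$ to the numerals of the eventually operators in heads.

\section{Metric Programs and Timed Automata}\label{sec:automata}

We now translate admissible programs into timed automata~\cite{aldi94}, with B\"uchi acceptance in the case of infinite traces.
For a directed component, stability amounts to one test for each position $x$.
Each test measures distances of its own, and an automaton cannot spend a clock on every $x$.
The main step is to find one sparse set of positions whose mutual distances suffice for all the tests.

\paragraph{Localizing minimality.}
The first observation is a temporal variant of the reduction of minimality to loops~\cite{fll06}.

\begin{proposition}[Locality]\label{prop:local}
Let $\tuple{\bT,\bT,\tau}$ be a model of a program such that $(\bT,\tau)$ is not stable.
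Then there are a component $L$ and a model $\tuple{\bH,\bT,\tau}$ with $\bH<\bT$ such that $\bH$ and $\bT$ differ only on $L$.
If $L$ is directed, they can be taken to differ at a single position.
\end{proposition}

We express the removal of atoms at a position $x$ by a classical formula with a \emph{marker} $\mk$, a new atom that is true at $x$ only.
Let $s$ bound the number of subformulas of each normal formula considered below, and let $\delta=1/(5s)$.
We cut a timed trace into \emph{cells}.
Each cell begins at the first position not yet covered and contains all positions less than $\delta$ time units after it.
Two new atoms $\cb$ and $\ce$ hold at the beginning and the end of each cell.

Let $\eF'_n,\aF'_n,\eP'_n,\aP'_n$ be the variants of the bounded operators that ignore the positions of the current cell. Then
\begin{equation}\label{eq:split}
\begin{aligned}
\eF_n\psi&\equiv(\neg\ce\until\psi)\vee\eF'_n\psi
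&\qquad \aF_n\psi&\equiv(\ce\release\psi)\wedge\aF'_n\psi\\
\eP_n\psi&\equiv(\neg\cb\since\psi)\vee\eP'_n\psi
&\qquad \aP_n\psi&\equiv(\cb\trigger\psi)\wedge\aP'_n\psi .
\end{aligned}
\end{equation}
A \emph{threshold} is a formula whose outer operator is primed.
Within a cell, a rising threshold is true on a suffix and a falling one on a prefix, either of which may be empty or the whole cell.

A formula is \emph{normal} if it is built from literals, $\top$ and $\bot$ by $\wedge,\vee,\nxt,\wnxt,\prv,\wprv,\until,\release,\since,\trigger$ and the primed operators.
By \eqref{eq:split} and duality, each formula is classically equivalent to a normal one of linear size.
Chains and resonance of a normal formula are as in Definition~\ref{def:resonance}, with primed operators in place of bounded ones and $\mk$ in place of the active atoms of $L$.

\begin{proposition}\label{prop:viol}
Let $L$ be a directed component, $r$ a rule for $L$, and $\emptyset\neq K\subseteq L$.
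One can construct a normal formula $\viol_{r,K}$ of size linear in $r$ with the following property.
If $r$ is true in $(\bT,\tau)$ and $K\subseteq T_x$, then removing $K$ at $x$ gives an HT-trace violating $r$ iff $\viol_{r,K}$ is true at~$0$ with the marker at $x$.
If the head of $r$ is not resonant for $L$, then $\viol_{r,K}$ is not resonant.
\end{proposition}

\paragraph{Rounding to anchors.}
An \emph{anchor set} $G$ is a set of positions that contains the beginning and the end of every cell.
It is \emph{$N$-sparse} if each closed time interval of length~$1$ contains at most $N$ anchors.
Its \emph{blocks} are the single anchors and the maximal runs of other positions.
So each block lies within a cell.
Without resonance, a sparse anchor set keeps rising and falling thresholds apart, wherever the marker is.

\begin{proposition}[Separation]\label{prop:separation}
Let $\alpha$ be a non-resonant normal formula.
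Every timed trace has a $2^{O(s^3)}$-sparse anchor set such that, for every marker position $x$ and every block $C$,
\begin{enumerate}
\item the truth sets in $C$ of the thresholds in $\alpha$ are all suffixes of $C$ or all prefixes of $C$, and
\item if $x\in C$, these thresholds are constant on $C$.
\end{enumerate}
\end{proposition}

Let $y^-\leq y\leq y^+$ be the anchors nearest to a position $y$.
For $y<z$ in different cells, we have
\[
\tau(z^-)-\tau(y^+)\;\leq\;\tau(z)-\tau(y)\;\leq\;\tau(z^+)-\tau(y^-).
\]
An operator is \emph{rounded to $G$} if it compares one of these estimates with $n$ in place of the distance itself.
The operators $\eF'_n,\eP'_n$ use the upper estimate, and $\aF'_n,\aP'_n$ use the lower one.
A normal formula is rounded by rounding all its primed operators.
All connectives of normal formulas are monotone.
So, for $G\subseteq G'$, truth when rounded to $G$ implies truth when rounded to $G'$, which in turn implies truth.

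\begin{proposition}[Rounding]\label{prop:rounding}
Let $\alpha$ be a non-resonant normal formula.
Every timed trace has a $2^{O(s^3)}$-sparse anchor set $G$ such that, for every marker position, $\alpha$ is true at~$0$ iff it is true at~$0$ when rounded to $G$.
\end{proposition}

The bound does not depend on the trace, and $G$ does not depend on the marker.
An automaton may therefore guess $G$ and measure distances between anchors only.
A bad guess can only lead to rejection.

\begin{theorem}\label{thm:automata}
From an admissible program of size $p$, one can construct timed automata that accept exactly its finite and its infinite stable models, respectively.
They have $2^{p^{O(1)}}$ clocks and $2^{2^{p^{O(1)}}}$ locations.
\end{theorem}

\begin{theorem}\label{thm:complexity}
Deciding whether an admissible program has a finite stable model is \EXPSPACE-complete, and so is deciding whether it has an infinite one.
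The lower bounds hold for directed programs without bounded operators.
\end{theorem}

Adding a constraint preserves admissibility, which gives brave and cautious reasoning.

\begin{corollary}
Deciding whether an arbitrary formula is true at~$0$ in some, or in every, stable model of an admissible program is \EXPSPACE-complete.
\end{corollary}

These results cannot be obtained by choosing a fine enough grid.
For example, let $a_0,b_0,a_1,b_1$ occur in this order forever, and add the constraints $\aF(a_i\to\neg\eF_2a_{1-i})$ and $\aF(b_i\to\eF_2b_{1-i})$ for $i=0,1$.
The delay from an $a$ to the next $b$ must decrease strictly in each round.
This is possible with rational time stamps, but not with a common denominator.

\section{Limits of Decidability}\label{sec:limits}

Let $\mathbf{a}$ and $\mathbf{b}$ be finite multisets of positive integers.
We write $\mathcal{P}(\mathbf{a},\mathbf{b})$ for the class of directed programs in which each head has the following property.
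Outside negations, the numerals of its occurrences of bounded eventually operators form a submultiset of $\mathbf{a}$, and those of its bounded always operators form a submultiset of $\mathbf{b}$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
If a nonempty submultiset of $\mathbf{a}$ and a nonempty submultiset of $\mathbf{b}$ have the same sum, then existence of stable models is undecidable for $\mathcal{P}(\mathbf{a},\mathbf{b})$.
Otherwise, it is \EXPSPACE-complete.
Both statements hold for finite as well as for infinite traces.
\end{theorem}

For instance, the problem is decidable for $\mathcal{P}(\{2,3\},\{4\})$ and $\mathcal{P}(\{2,3\},\{6\})$, and undecidable for $\mathcal{P}(\{2,3\},\{5\})$.
On infinite traces, the shape of rule \eqref{eq:push} already shows the boundary.

\begin{theorem}\label{thm:traffic}
Fix $m,n\geq1$, and consider the programs made of choices, untimed constraints, and rules $\aF(\neg r\to q)$ and $\aF(p\to\eF_m\aF_n q)$ with atoms $p,q,r$.
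Existence of an infinite stable model is decidable for these programs iff $m\neq n$.
\end{theorem}

Finally, the restriction on recursion cannot be dropped, whatever the numerals are.

\begin{proposition}\label{prop:loops}
Fix any $m,n\geq1$.
Existence of finite stable models, and of infinite ones, is undecidable for programs that have untimed heads and whose only bounded operators outside negations are $\aP_m$ and $\eP_n$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

We have shown that directed metric programs without resonance can be interpreted over dense time at the worst-case cost of TEL.
They include the example with which MEL was introduced.
Only heads are subject to an arithmetic condition, and by Theorem~\ref{thm:dichotomy} the condition of distinct sums is the best one that refers to the two lists of numerals alone.
Proposition~\ref{prop:rounding} may also be of use for hybrid solvers, since it bounds the number of time stamps per time unit that have to be compared.

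Several ingredients come from earlier work.
Cabalar and Demri~\cite{cabdem11} check minimality in TEL by complementing a B\"uchi automaton.
Timed automata cannot be complemented in general, and the anchors serve to move this step to an untimed automaton.
Cabalar et al.~\cite{pastpresent23} give loop formulas for untimed programs with past bodies and present heads, and we use their supporting transformation for bodies.
The use of finitely many clocks for boundedly many events per time unit goes back to Wilke~\cite{wilke94}.
Formulas with one marker belong to one-variable hybrid logic, whose \EXPSPACE-hardness is known~\cite{schweb07}.
Our undecidability proofs copy data from one period to the next as in~\cite{aldi94}.
That of Theorem~\ref{thm:traffic} also uses the fact that lossy copying in bounded space is eventually exact~\cite{mayr03}, and that of Proposition~\ref{prop:loops} uses saturation~\cite{eitgot95}.

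The closest relative of non-resonance is the \emph{non-adjacency} of Krishna et al.~\cite{krishna21}.
It makes one-clock Timed Propositional Temporal Logic decidable on finite words by forbidding an upper bound to equal a lower bound, and its proof likewise retains first and last uses of constraints.
Non-adjacency does not suffice for two clocks, whereas any number of clocks is decidable if upper and lower bounds are kept in separate closed subformulas~\cite{krishna23}.
The direct translation of a formula $\viol_{r,K}$ uses one clock for the marker and one for the windows, and it mixes both kinds of bounds.
So neither result applies to it.
The undecidability result of Wa{\l}\k{e}ga et al.~\cite{walega23} concerns a language with punctual intervals that is evaluated at all rational time points.

We have not treated that continuous semantics, nor intervals with a positive lower bound.
We also leave open the case $m=n$ of Theorem~\ref{thm:traffic} on finite traces.

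\appendix
\section{Proofs}

For fixed $\bT$ and $\tau$, satisfaction of a body or a head is monotone in $\bH$ and depends on $\bH$ only through its active atoms.
We use this without further mention.
In particular, if a rule is true, then removing atoms of a component $L$ can violate it only if it is a rule for $L$.

\begin{proofof}{Proposition~\ref{prop:local}}
Let $\tuple{\bH',\bT,\tau}$ be a model with $\bH'<\bT$.
Among the components on which $\bH'$ and $\bT$ differ, choose one, $L$, from which no other is reachable.
Let $\bH$ agree with $\bH'$ on $L$ and with $\bT$ elsewhere.
In a rule for $L$, all active body atoms are reachable from $L$, so $\bH$ and $\bH'$ agree on them.
If the body is satisfied for $\bH$, it is satisfied for $\bH'$.
Then so is the head, first for $\bH'$ and hence for $\bH\geq\bH'$.
Thus $\bH$ gives a model.

Now let $L$ be directed and let $x$ be the first position with $H_x\neq T_x$.
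Let $\bH''$ agree with $\bH$ at $x$ and with $\bT$ elsewhere.
Suppose the body of a rule for $L$ is satisfied at $k$ for $\bH''$.
If the body has no active atom of $L$, or if $k\leq x$, then it is satisfied for $\bH$.
So the head is satisfied for $\bH$ and for $\bH''\geq\bH$.
Otherwise the head inspects $L$ only at positions from $k>x$ on.
It has the same value for $\bH''$ as for $\bT$, where it is satisfied.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:viol}}
Let $r=\aF(B\to E)$.
Replace each active occurrence of an atom $a\in K$ in $E$ by $a\wedge\neg\mk$.
The result $E^K$ is true exactly where $E$ is satisfied after the removal.

Rewrite $B$ by \eqref{eq:split} and define $B_K$ recursively.
The operation sends atoms of $K$ to $\bot$, commutes with $\wedge$ and $\vee$, has
\[
(\varphi\since\psi)_K=\psi_K\vee(\varphi_K\wedge\prv(\varphi\since\psi))
\qquad
(\varphi\trigger\psi)_K=\psi_K\wedge(\varphi_K\vee\wprv(\varphi\trigger\psi)),
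\]
and leaves all other formulas unchanged.
Let $\viol_{r,K}$ be the normal form of
\[
\eF\bigl(((\neg\mk\wedge B)\vee(\mk\wedge B_K))\wedge\neg E^K\bigr).
\]
If $B$ has no active atom of $L$, it is unaffected by the removal and equivalent to $B_K$, so the formula is correct.
Otherwise we use directedness.
Before $x$, the body is unaffected.
At $x$, it is satisfied after the removal iff $B_K$ is true.
After $x$, the head is unaffected.
As $r$ is true, there is then no violation after $x$, and the argument of $\eF$ is false there as well.

The thresholds containing $\mk$ come from the bounded operators of $E$ that have an active atom of $K$ in their scope.
Negating $E^K$ exchanges rising and falling operators and preserves weights and nesting.
So no resonance is introduced.
\end{proofof}

\paragraph{Labellings.}
Fix a timed trace, a marker position, and a set $\Phi$ of at most $s$ normal formulas that is closed under subformulas.
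A \emph{labelling} $\ell$ of an interval of positions assigns a set $\ell(y)\subseteq\Phi$ to each position $y$ in it.
It is \emph{consistent} if the following conditions and their mirror images for the past hold.
\begin{itemize}
\item Each literal in $\ell(y)$ is true at $y$, and $\bot\notin\ell(y)$.
\item A conjunction in $\ell(y)$ has both arguments in $\ell(y)$, and a disjunction at least one.
\item If $\nxt\varphi\in\ell(y)$, then $y+1<\lambda$ and $\varphi\in\ell(y+1)$.
If $\wnxt\varphi\in\ell(y)$, then $y+1=\lambda$ or $\varphi\in\ell(y+1)$.
\item If $\varphi\until\psi\in\ell(y)$, then $\psi\in\ell(y)$, or else $\varphi\in\ell(y)$, $y+1<\lambda$ and $\varphi\until\psi\in\ell(y+1)$.
\item If $\varphi\release\psi\in\ell(y)$, then $\psi\in\ell(y)$, and moreover $\varphi\in\ell(y)$ or $y+1=\lambda$ or $\varphi\release\psi\in\ell(y+1)$.
\end{itemize}
Demands on labels outside the interval count as met.
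There is no condition for thresholds.
A labelling of the whole trace is \emph{fair} if the trace is finite or if, for each $\varphi\until\psi\in\Phi$, infinitely many $y$ have $\psi\in\ell(y)$ or $\varphi\until\psi\notin\ell(y)$.
The \emph{profile} of a labelling of a finite interval consists of its first set, its last set, and the union and the intersection of all its sets.
There are at most $2^{4s}$ profiles.

The following facts hold whether or not thresholds are rounded.
\begin{itemize}
\item[(A)] Labelling each position with its true formulas is consistent and fair.
Conversely, in a consistent and fair labelling of the trace, a formula other than a threshold is true wherever it is a label, provided that this holds for its proper subformulas.
\item[(B)] Consistency and fairness are preserved if, on any family of disjoint finite intervals, the labelling is replaced by consistent labellings with the same profiles.
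\end{itemize}
Fact (A) follows by unfolding the operators.
For (B), each consistency condition concerns one position or two adjacent ones, and the sets at the ends of the intervals are kept.
The union and the intersection determine whether an interval contains a witness to fairness.

\begin{lemma}\label{lem:extremal}
For each finite interval $C$, there is a set $Z(C)\subseteq C$ of $2^{O(s^2)}$ positions, including the ends of $C$, such that the following holds for every marker position outside $C$.
For each consistent labelling $\ell$ of $C$, there is a consistent labelling with the same profile in which the first occurrence of every label is in $Z(C)$ and no earlier than in $\ell$.
There is also one in which the last occurrence of every label is in $Z(C)$ and no later than in $\ell$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:extremal}}
The consistent labellings of $C$ are the same for all marker positions outside $C$.
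By symmetry, it suffices to treat first occurrences.
By induction on $j$, we define sets $Z_j(C)$ that allow us to meet the requirement for any given set $J$ of at most $j$ labels occurring in $\ell$.
Let $Z_0(C)=\emptyset$. For empty $J$ we keep $\ell$.

Fix a profile $\pi$ of a consistent labelling, and a nonempty set $J$ of at most $j$ formulas in its union.
Among the consistent labellings with profile $\pi$, choose $\ell^*$ so that the first position $c$ with a label from $J$ is as late as possible.
Let $C_1$ be the part of $C$ up to and including $c$, and $C_2$ the rest.
Put into $Z_j(C)$ the first occurrences in $\ell^*$ of the members of $J$, the set $Z_{j-1}(C_1)$ and, if $C_2$ is nonempty, $Z_{j-1}(C_2)$.

Let $\ell$ be consistent with profile $\pi$, and let $J_1$ be the set of members of $J$ that it uses on $C_1$.
By the choice of $c$, the set $J_1$ is nonempty.
If $J_1=J$, then $\ell^*$ is as required.
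Otherwise both $J_1$ and $J\setminus J_1$ have fewer than $j$ members.
Apply the induction hypothesis to $C_1$ with $J_1$ and to $C_2$ with $J\setminus J_1$, and concatenate the results.
Both parts keep their profiles.
So the concatenation is consistent, has profile $\pi$, and uses no member of $J\setminus J_1$ on $C_1$.
It is therefore as required.

There are at most $2^{5s}$ pairs $(\pi,J)$.
The maximal size $z_j$ of $Z_j(C)$ thus satisfies $z_j\leq2^{5s}(j+2z_{j-1})$, whence $z_s=2^{O(s^2)}$.
\end{proofof}

\paragraph{Refining anchor sets.}
The beginnings and ends of cells form an $O(s)$-sparse set.
Given an $N$-sparse anchor set, a set $\Phi$ and a numeral $n$, a \emph{refinement} has two steps.
It first adds $Z(C)$ for every block $C$.
Then, for every anchor $y$ present at that point, it adds those of $\lo_n(y)-1$, $\lo_n(y)$, $\hi_n(y)$ and $\hi_n(y)+1$ that are positions.

The result is $2^{O(s^2)}N$-sparse.
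For the first step, a time interval of length~$1$ meets at most $2N+1$ blocks.
For the second, suppose such an interval contains $\lo_n(y_1)<\dots<\lo_n(y_r)$.
Then it contains $\tau(y_i)-n$ for all $i\geq2$, so $y_2,\dots,y_r$ lie in a time interval of length~$1$.
The other three kinds of positions are counted in the same way.

\begin{proofof}{Proposition~\ref{prop:separation}}
For a given marker position, an \emph{edge} of a threshold is a position $y$ such that $y$ and $y+1$ lie in the same block and the threshold has different values at them.
Adding anchors creates no edges.
We process the thresholds $\mu$ of $\alpha$ from the inside out, adding anchors so as to establish:
\begin{itemize}
\item[$(*)$] For every marker position $x$ and every edge $y$ of $\mu$, there is a chain starting at $\mu$, of some length $d$ and weight $w$, with $|\tau(x)-\tau(y)-w|<2d\delta$.
\end{itemize}
If $\mk$ does not occur in $\mu$, then $\mu$ has at most one edge per cell, independently of $x$.
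We make these positions anchors.

Otherwise, suppose first that $\mu=\eF'_n\psi$.
We refine the current anchor set, using $n$ and the subformulas of $\psi\wedge\psi$.
Let $y$ be an edge of $\mu$ after this refinement, for the marker position $x$.
Let $z$ be the first position beyond the cell of $y$ at which $\psi$ is true.
It exists, and
\[
\tau(z)-\tau(y+1)<n\leq\tau(z)-\tau(y).
\]
Hence $y+1=\lo_n(z)$ and $|\tau(z)-\tau(y)-n|<\delta$.
Let $C$ be the block of $z$ before the refinement.
Then $z$ is the first position of $C$ at which $\psi$ is true.
There are three cases.
\begin{itemize}
\item Case $x\in C$. Then $|\tau(x)-\tau(z)|<\delta$, and $(*)$ holds with the chain consisting of $\mu$ alone.
\item Case that, before the refinement, a rising threshold of $\psi$ has an edge $y'\in C$.
Take the chain that $(*)$ provides for $y'$ and put $\mu$ in front of it.
As $|\tau(y')-\tau(z)|<\delta$, the error grows by less than $2\delta$.
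\item Neither of these cases applies. Then $x\notin C$, and every threshold of $\psi$ is true on a prefix of $C$.
Label the trace with the true subformulas of $\psi$, and add the label $\psi\wedge\psi$ at $z$ only.
Replace this labelling on $C$, using the second part of Lemma~\ref{lem:extremal}.
No threshold is used later in $C$ than before, so all threshold labels are still true.
By (A) and (B), all labels are true.
In particular, $\psi\wedge\psi$ is true at some $z'\in Z(C)$ with $z'\leq z$.
So $z=z'\in Z(C)$, and $y+1=\lo_n(z)$ has become an anchor.
This contradicts the choice of $y$ as an edge.
\end{itemize}
The case $\mu=\eP'_n\psi$ is the mirror image, with falling thresholds and the first part of Lemma~\ref{lem:extremal}.
For $\aF'_n\psi$ and $\aP'_n\psi$, we apply the argument to the normal form of $\neg\mu$.
Its thresholds are the negations of those of $\mu$.
They have the same edges and weights, with rising and falling exchanged.

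After at most $s$ steps, the anchor set is $2^{O(s^3)}$-sparse.
Every error in $(*)$ is below $2s\delta=2/5$.
If a block contained edges of a rising and of a falling threshold, the weights of their chains would differ by less than $4/5+\delta\leq1$.
Being integers, they would be equal.
If the block of $x$ contained an edge, some chain would have a weight of absolute value below $2/5+\delta$, and hence weight~$0$.
Both are excluded because $\alpha$ is not resonant.
Finally, a threshold without an edge in a block is constant on it, so its truth set is both a prefix and a suffix.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:rounding}}
List the thresholds of $\alpha$ as $\mu_1,\dots,\mu_k$, each before those it contains.
Let $G_0$ be given by Proposition~\ref{prop:separation}, whose conclusions persist when anchors are added.
Let $G_j$ be the refinement of $G_{j-1}$ for the subformulas of $\alpha$ and the numeral of $\mu_j$.
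Then $G=G_k$ is $2^{O(s^3)}$-sparse.

In \emph{reading $j$}, the operator of $\mu_i$ is rounded to $G_i$ for each $i\leq j$, and the other operators are exact.
Fix a marker position $x$.
It suffices to show that, if $\alpha$ is true at~$0$ in reading $j-1$, then it is so in reading $j$.
In what follows, blocks are those of $G_{j-1}$.

Let $\ell$ be the labelling by the formulas true in reading $j-1$.
For $i<j$, the threshold $\mu_i$ is rounded to a subset of $G_{j-1}$.
So it is constant on each block.
Moreover, its value depends only, and monotonically, on the set of blocks in which its argument holds somewhere (for $\eF',\eP'$) or everywhere (for $\aF',\aP'$).
For $i\geq j$, the threshold $\mu_i$ has its exact value.
Hence the thresholds are all suffixes or all prefixes on each block, and they are constant on the block of $x$.

On each block not containing $x$, replace $\ell$ by Lemma~\ref{lem:extremal}.
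Use its first part if the thresholds are all suffixes, and its second part otherwise.
By (B), the result $\ell'$ is consistent and fair, and $\alpha\in\ell'(0)$.
We show by induction on subformulas that all labels of $\ell'$ are true in reading $j$.
By (A), only thresholds $\mu_i\in\ell'(y)$ need attention.
\begin{itemize}
\item Case $i<j$. The label $\mu_i$ occurs in $\ell$ in the block of $y$, so $\mu_i$ is true at $y$ in reading $j-1$.
The blocks in which its argument is a label somewhere, or everywhere, are the same for $\ell$ and $\ell'$.
By the induction hypothesis, $\mu_i$ is true at $y$ in reading $j$.
\item Case $i>j$. The replacement keeps the label within the suffix or prefix on which $\mu_i$ is true, and $\mu_i$ is exact in both readings.
\item Case $i=j$. Suppose $\mu_j$ is rising, the other case being symmetric.
Let $C$ be the block of $y$.
There is $u\in Z(C)$ with $u\leq y$ at which $\mu_j$ is exactly true.
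Indeed, if the first part of the lemma was used on $C$, take the first occurrence of $\mu_j$ in $\ell'$ on $C$.
Otherwise $\mu_j$ is constant on $C$, and we take the first position of $C$.
The set $G_j$ contains $u$ and the positions on both sides of each end of its windows.
So rounding $\mu_j$ to $G_j$ does not change its value at $u$.
The rounded threshold is still true on a suffix of each cell, and hence it is true at $y$.
\end{itemize}
Thus $\alpha$ is true at~$0$ in reading $j$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:automata}}
Introduce an atom $d_\theta$ for each subformula $\theta$ of the program whose outer operator is bounded.
By Propositions~\ref{prop:local} and~\ref{prop:viol}, a timed trace is stable iff it can be extended to these atoms so that the following conditions hold.
\begin{itemize}
\item[(i)] All rules and all formulas $\aF(d_\theta\leftrightarrow\theta)$ are true at~$0$.
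\item[(ii)] For each component $L$ that is not untimed, each nonempty $K\subseteq L$ and each $x$ with $K\subseteq T_x$, there is a rule $r$ for $L$ such that $\viol_{r,K}$ is true at~$0$ with the marker at $x$.
\item[(iii)] For each untimed component $L$, no $\bH<\bT$ that differs from $\bT$ only on $L$ satisfies the rules for $L$.
\end{itemize}
In (iii), the values of the bounded subformulas do not depend on $\bH$, and we read them off the atoms $d_\theta$.
So (iii) does not refer to $\tau$.

The normal forms of the formulas in (i) and (ii) are non-resonant.
There are $2^{O(p)}$ of them, and we can take $s=O(p)$.
If (i) and (ii) hold when rounded to some anchor set, then they hold.
Conversely, if they hold, then they hold when rounded to the union of the sets given by Proposition~\ref{prop:rounding}.
This union is $N$-sparse for a computable $N=2^{O(p^3)}$.
Let $c\geq1$ bound the numerals, and let $M=Nc$, so that $M=2^{p^{O(1)}}$.

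\emph{The timed part.}
We annotate a trace with the atoms $d_\theta,\cb,\ce$ and with an anchor set.
At each anchor and for each numeral $n$, we also record how many earlier and how many later anchors are at distance less than $n$.
A timed automaton $\mathcal{B}$ checks three things.
The cell marks are correct and occur at anchors; each anchor is at distance at least $c$ from the $M$th anchor before it, if there is one; and the recorded numbers are correct.
It uses one clock for the cells and $M$ clocks that are reset in turn at the anchors.
Its locations store the numbers recorded at the last $M$ anchors.
Every correct annotation with an $N$-sparse anchor set is accepted.

\emph{The untimed part.}
There is a nondeterministic finite or B\"uchi automaton $\mathcal{N}$ with $2^{p^{O(1)}}$ states which, on annotations accepted by $\mathcal{B}$, accepts iff (iii) or the rounded version of (i) or (ii) fails.
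It guesses the failing condition, together with $L$, $K$, $x$ or $\bH$ as appropriate.
It also guesses the values of all relevant subformulas at each position and checks the untimed connectives by the usual tableau construction.

A rounded threshold at $y$ is determined by the nearest position $z$ beyond the current cell, in its direction, at which its argument is true (for $\eF',\eP'$) or false (for $\aF',\aP'$).
To evaluate it, $\mathcal{N}$ needs the numbers recorded at $y^-$ and $y^+$, and the number of anchors from there to $z^-$ and $z^+$, truncated above $M$.
Information about the past is stored, and information about the future is guessed and verified by counting down.
Cells are finite, so any wrong guess is eventually detected.
This takes $O(\log M)$ bits per threshold.

A finite or B\"uchi automaton with $q$ states has a complement with $2^{O(q\log q)}$ states, whose transitions can be computed in space polynomial in $q$~\cite{kupvar01}.
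Intersect $\mathcal{B}$ with the complement of $\mathcal{N}$ and project the annotation away.
The result accepts exactly the stable models and has the stated size.
\end{proofof}

The lower bounds use a converse to Proposition~\ref{prop:viol}.
Let $\chi$ be a formula without the marker, and let $\beta$ be a formula in negation normal form that may contain it.
Neither uses primed operators.
A timed trace \emph{solves} $(\chi,\beta)$ if $\chi$ is true at~$0$ and $\beta$ is false at~$0$ for every marker position.

\begin{lemma}\label{lem:gadget}
From $(\chi,\beta)$, one can construct in polynomial time a directed program whose stable models are the solutions of $(\chi,\beta)$, extended by a new atom $q$ that holds everywhere.
The bounded operators in its heads are those of $\beta$, with the same multiplicities.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:gadget}}
In $\beta$, replace each positive occurrence of $\mk$ by the equivalent $\wprv\aP\neg\mk\wedge\wnxt\aF\neg\mk$.
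Then replace $\neg\mk$ by $q$, obtaining $\beta'$.
Take choices for all original atoms, the constraint for $\chi\wedge\aF q$, and the rule $\aF(\ini\to\aF q\vee\beta')$.
No body has an active atom, so the program is directed.
A smaller model can only omit $q$.
By monotonicity, there is one iff there is one that omits $q$ at a single position $x$.
The latter is a model iff $\beta$ is true at~$0$ with the marker at $x$.
\end{proofof}

We use two standard problems about a finite set of Wang tiles, that is, squares with coloured edges that must match their neighbours~\cite{emdeboas97,giares97}.
A \emph{white rectangle} is a tiling of a nonempty rectangle all of whose outer edges are white.
It is undecidable whether a white rectangle exists.
It is \EXPSPACE-hard to decide, for $n$ in unary, whether one of width $2^n$ exists.

\begin{proofof}{Theorem~\ref{thm:complexity}}
Nonemptiness of a timed automaton is decided by a nondeterministic search in its region graph, and the answer is the same for rational and real time stamps~\cite{aldi94}.
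A region is stored in space polynomial in the number of clocks and the length of the constants.
For the automata of Theorem~\ref{thm:automata}, locations and regions take exponential space, and transitions can be computed within that space.
Savitch's theorem gives the upper bound.

For the lower bound, let an untimed formula $\chi$ say that the trace lists a finite nonempty array of tiles row by row, possibly followed by blank states.
Each entry carries its column number in atoms $b_1,\dots,b_n$, which count modulo $2^n$, and an atom $r$ marks column~$0$.
Moreover, $\chi$ says that rows are complete, horizontal neighbours match, and outer edges are white.
The formula
\[
\bigl(\neg r\since(r\wedge\prv(\neg r\since\mk))\bigr)\wedge\textstyle\bigwedge_{i}\bigl(b_i\leftrightarrow\eP(\mk\wedge b_i)\bigr)
\]
holds at an entry iff it is directly above the marked one.
Let $\beta$ say that some such entry has a bottom colour different from the top colour of the marked entry.
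Both formulas have polynomial size, and the solutions of $(\chi,\beta)$ describe the white rectangles of width $2^n$.
Now apply Lemma~\ref{lem:gadget}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:dichotomy}}
The occurrences involved in a resonance are distinct, and their equation says that the numerals of the eventually operators among them have the same sum as those of the always operators.
So, if there are no equal sums, all programs in $\mathcal{P}(\mathbf{a},\mathbf{b})$ are admissible and Theorem~\ref{thm:complexity} applies.

Now let $a_1,\dots,a_k$ and $b_1,\dots,b_l$ be nonempty submultisets with the same sum $\sigma$. Put
\[
D_0=\wprv\eF\mk,\qquad D_i=\wprv\eP_{a_i}D_{i-1},\qquad
V_0=\prv\eP\mk,\qquad V_j=\aP_{b_j}V_{j-1}.
\]
Let $g$ be the result of applying $\hi_{b_1},\dots,\hi_{b_l}$ in turn.
Let $f$ be the result of applying the maps $y\mapsto\hi_{a_i}(y)+1$ for $i=1,\dots,k$ in turn, each capped at the last position if there is one.

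Call $x$ \emph{early} if some position has time at least $\tau(x)+\sigma$.
For an early marker position $x$, the formula $D_k\wedge V_l$ is true exactly on the interval $J(x)=(g(x)..f(x+1)]$.
Also,
\[
\tau(g(x))<\tau(x)+\sigma\leq\tau(f(x))\leq\tau(f(x+1)).
\]
So $J(x)$ contains $f(x)$ and $f(x+1)$.
In particular, $J(x)$ and $J(x+1)$ intersect if both positions are early.

Let $M=l+2$.
Given a set of tiles, let $\chi$ state the following.
Each position carries its residue modulo $M$.
The trace lists finitely many rows of tiles, at least two, possibly followed by blank states.
Entry number $i$ of this list occupies the positions $[iM..(i+1)M)$.
Horizontal neighbours match, and the left and right edges of all rows, the bottom of the first row and the top of the last row are white.
Flags tell whether an entry is first or last in its row, and whether its row is the first, the second or the last.
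Finally, all \emph{busy} positions, those in rows other than the last, are early.
This last condition is expressed by $\neg\eF_\sigma\fin$.

An entry $e'$ \emph{fits} an entry $e$ if three conditions hold.
The bottom colour of $e'$ is the top colour of $e$; both agree on being first and on being last in their rows; and $e'$ is in the second row if $e$ is in the first.
A blank fits nothing.
Let $\beta=\eF(D_k\wedge V_l\wedge\mathit{wrong})$, where $\mathit{wrong}$ says at a position $y>x$ that $x$ is busy and that
\begin{itemize}
\item $y-x\equiv2\pmod M$, or
\item $x\equiv l-1\pmod M$ and the content of $y$ does not fit the entry at $x$.
\end{itemize}
The formula $\mathit{wrong}$ is untimed, since $\eP(\mk\wedge a)$ reads the atom $a$ at $x$.
So the program of Lemma~\ref{lem:gadget} belongs to $\mathcal{P}(\mathbf{a},\mathbf{b})$.

Suppose a trace solves $(\chi,\beta)$.
For busy $x$, the differences $y-x$ with $y\in J(x)$ form a nonempty interval of integers that avoids the residue~$2$.
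They therefore lie in $[WM-l+1..WM+1]$ for a unique integer $W$.
For consecutive busy positions, a common $y$ gives two consecutive differences, so $W$ is the same for all busy positions.
If $x=iM+l-1$ is busy, then $J(x)\subseteq[(i+W)M..(i+W)M+l]$.
Hence entry $i+W$ fits entry $i$.
For $i=0$, this shows that $W$ is the length of the first row.
By induction, all rows have length $W$ and match vertically, so they form a white rectangle.

Conversely, suppose a white rectangle exists.
By repeating it, we may assume that it has at least two rows and that its width $W$ is a multiple of $\sigma$.
List it as above, followed by one blank state or by infinitely many.
Let $\tau(y)=y/h$ with $h=WM/\sigma$.
Then $\hi_n(y)=y+nh-1$ whenever the latter is a position.
For busy $x$, we get $J(x)=[x+WM-l+1..x+WM+1]$, so this trace solves $(\chi,\beta)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:traffic}}
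The programs are directed, and for $m\neq n$ they are admissible. So let $m=n$.

Let $p,r$ be atoms with choices, and let $q$ be a new atom that occurs only in
\[
\aF(p\to\eF_n\aF_n q),\qquad\aF(\neg r\to q)
\]
and in the constraint for $\aF q$.
Removing $q$ at $x$ violates the first rule at $k$ iff $p\in T_k$ and $x\in[j..\hi_n(j)]$ for all $j\in[k..\hi_n(k)]$.
The latter means $x=\hi_n(k)$.
So $q$ can be removed nowhere iff every position with $r$ has the form $\hi_n(k)$ for some position $k$ with $p$.
Constraints can tie $p$ and $r$ to any untimed formulas over atoms with choices.
By Proposition~\ref{prop:local}, several copies of this construction impose the conjunction of their conditions.

Given a set of tiles, use choices and constraints to say that the trace lists infinitely many finite nonempty rows, one tile per state.
Each state carries the parity of its row.
Horizontal neighbours match, the left and right edges of each row are white, and infinitely many rows have a white bottom.
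For each colour and parity, use one copy of the construction to require the following.
Each position $x$ outside the first row with this bottom colour and parity equals $\hi_n(k)$ for some $k$ with this top colour and the opposite parity.

In a stable model, choose such a $k=h(x)$ for each $x$.
Then $h(x)\leq x$, and $h$ is strictly increasing because $\hi_n$ is monotone.
By parity, $h$ maps row~$1$ into row~$0$.
If it maps row $i$ into row $i-1$, then it maps row $i+1$ into rows $i-1$ to $i+1$, and so by parity into row $i$.
The lengths of the rows thus never increase and are eventually constant.
From then on, $h$ sends each position to the one directly below it.
Two sufficiently late rows with white bottoms then delimit a white rectangle.

Conversely, stack infinitely many copies of a white rectangle of width $W$, and let $\tau(k)=kn/(W+1)$.
Then $\hi_n(k)=k+W$, and we obtain a stable model.
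\end{proofof}

\begin{proofof}{Proposition~\ref{prop:loops}}
Take $(\chi,\beta)$ from the proof of Theorem~\ref{thm:dichotomy}, with $n$ numerals $a_i=m$ and $m$ numerals $b_j=n$.
Regard $\mk$ as an ordinary atom, and put the statement ``$\mk$ does not hold at exactly one position, or $\neg\beta$'' into negation normal form.
Its bounded operators are $\aP_m$ and $\eP_n$.
Replace the literals $\mk$ and $\neg\mk$ by new atoms $u$ and $v$, obtaining $\gamma$.
The program has choices for the original atoms, the constraint for $\chi\wedge\mathit{ok}$ with a new atom $\mathit{ok}$, and the rules
\[
\aF(\top\to u\vee v),\qquad
\aF(\ini\wedge\gamma\to\mathit{ok}),\qquad
\aF(\ini\wedge\mathit{ok}\to\aF(u\wedge v)).
\]
A stable model must satisfy $\chi$, have $\mathit{ok}$ exactly at~$0$, and have $u$ and $v$ everywhere.
A model below such a trace must omit $\mathit{ok}$.
So there is one iff $\gamma$ can be falsified at~$0$ while keeping $u$ or $v$ at each position.
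By monotonicity, we may keep exactly one of them at each position.
This is possible iff $\beta$ is true at~$0$ for some marker position.
Hence the stable models correspond to the solutions of $(\chi,\beta)$.
\end{proofof}

\end{document}
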